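# A Short Proof of the Mistake Bound for Winnow with Specialists

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a simpler proof of Blum's theorem that the Winnow-Specialist algorithm makes at most $2r\log_{3/2}(3n)$ mistakes, where $r$ is the number of infallible specialists and at most $n$ specialists predict on any example. We look back over a run and keep account only of the specialists that voted when the algorithm erred. Their total weight never rises, and the bound follows in one line. The algorithm and the assumptions are unchanged, and the factor $2$ drops to $3/2$. The same line handles noise and gives the correct leading constant for large $n$. We also shorten the proof of Blum's theorem on aggressive pruning of Weighted-Majority.

**Keywords:** Winnow, specialists, mistake bounds, infinite attribute model

## 1. Introduction

The usual analysis of Winnow (Littlestone, 1988) plays two facts against each other: mistakes push the relevant weights up, and the weights cannot become too large. Blum (1997) adapted Winnow to an unlimited pool of *specialists*, predictors that may abstain, and proved a mistake bound that does not depend on the size of the pool. The obstacle in this setting is that each example can bring in new specialists, and with them new weight, even when the algorithm predicts correctly. Blum gets around it by following the weight of those irrelevant specialists that currently weigh more than 1. He then sorts mistakes into two kinds, according to whether the relevant voters weigh at least $2n$, and pays for one kind with the other. We know of no other published proof of the theorem.

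The main contribution of this paper is a proof that needs neither the classes of weights nor the kinds of mistakes. Its ingredients come from earlier work. Counting promotions of relevant weights is due to Littlestone (1988). Conservation of the voters' total weight underlies the specialist algorithms of Freund et al. (1997). Mourtada and Maillard (2017) treat a growing pool by charging for the initial weight of all experts that have appeared so far, a quantity that can grow with the length of the run. The idea of attending only to attributes seen on mistakes comes from the infinite attribute model (Blum, 1992; Blum et al., 1991), and Blum (1997) remarks that his algorithm could be altered to create specialists only on mistakes.

We add two observations. First, that restriction can be made in the analysis alone, so the algorithm need not be altered. Second, the resulting bound on the weight, although it grows with the number of mistakes, gives the full theorem once it is shared among all the relevant specialists.

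### 1.1. Summary

The main result is Theorem 1, which bounds the number of mistakes by $\frac32 r\log_{3/2}(3n)$ and so implies Theorem 3 of Blum (1997). Its proof, in Section 4.1, uses no outside result. The two sections after it are supplements. Section 4.2 treats noise and tightness, and Section 4.3 reproves Blum's pruning theorem (his Theorem 2) with a smaller margin.

Throughout, $\log$ means $\log_{3/2}$ and $\ln$ is the natural logarithm.

## 2. The learning problem

Examples arrive one at a time, with labels from an arbitrary set. On each example, every specialist in a possibly infinite pool either votes for a label or abstains. The learner sees the votes, predicts a label, and is then told the true one. We reserve the word *mistake* for a wrong prediction by the learner.

There are $r$ *relevant* specialists, unknown to the learner, that never vote incorrectly. As in Blum (1997), every example is assumed to satisfy two conditions:

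1. At most $n$ specialists vote.
2. At least one relevant specialist votes.

Nothing else is assumed about the sequence or about the other specialists.

## 3. Description of the algorithm

Winnow-Specialist gives each specialist an initial weight of 1.[1] It predicts a label whose voters have the largest total weight, with ties broken arbitrarily. It then updates the weights by two rules:

- Each specialist that voted incorrectly is *demoted*: its weight is multiplied by $1/2$. This happens whether or not the algorithm made a mistake.
- If the algorithm made a mistake, each specialist that voted correctly is *promoted*: its weight is multiplied by $3/2$.

All other weights stay as they are.

## 4. Theoretical results

### 4.1. The mistake bound for Winnow

The only numerical fact we need is that $\log z\le z$ for all $z>0$. This holds because $\ln z\le z/e$ and $1/e<0.4<\ln(3/2)$.

**THEOREM 1** *On any sequence satisfying the conditions of Section 2, Winnow-Specialist makes at most $\frac32\, r\log_{3/2}(3n)$ mistakes.*

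**Proof:** Fix any finite initial part of the run, and say it contains $M$ mistakes. Let $S$ be the set of specialists that vote on at least one of these $M$ examples. The total weight of $S$ starts at $|S|\le nM$, and it never rises. Indeed, when the algorithm is right, no weight goes up. When it is wrong, all the voters belong to $S$, and the incorrect voters weigh at least as much as the correct ones. So the half of their weight that the former lose covers the half that the latter gain.

Let $R$ be the set of relevant members of $S$, and let $w_i$ denote final weights. We have just seen that $\sum_{i\in R}w_i\le nM$. A member $i$ of $R$ is never demoted, so it has been promoted exactly $\log w_i$ times. Every mistake promotes some member of $R$. Using $\log z\le z$ with $z=w_i/(3n)$, we get

$$
M\;\le\;\sum_{i\in R}\log w_i\;\le\;\sum_{i\in R}\Big(\log(3n)+\frac{w_i}{3n}\Big)\;\le\; r\log(3n)+\frac M3 . \tag{1}
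$$

Hence $M\le\frac32 r\log(3n)$. □

Notice that $S$ is one fixed set, chosen after the fact, so no specialist enters or leaves it during the argument. It is also important that (1) sums over all of $R$. Following only the heaviest relevant specialist would give $(3/2)^{M/r}\le nM$, which leaves an unwanted $r\log r$ term in the bound.

### 4.2. Noise and the leading constant

Blum (1997) argues informally that each wrong vote by a relevant specialist should cost about four more mistakes. Inequality (1) makes this precise. At the same time we can replace the number 3 in it by a free parameter.

**THEOREM 2** *(Noisy specialists) Suppose conditions 1 and 2 hold, but the relevant specialists may cast up to $K$ incorrect votes in total. Then for every $c>1$, Winnow-Specialist makes at most*

$$
\frac{c}{c-1}\,\big(r\log(cn)+K\log 3\big)
$$

*mistakes.*

**Proof:** Define $M$, $S$, $R$ and $w_i$ as before. The proof that $\sum_{i\in R}w_i\le nM$ did not use infallibility. All but at most $K$ of the mistakes promote a member of $R$, and the members of $R$ are demoted at most $K$ times in all. Since $1+\log 2=\log 3$,

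$$
M-K\log 3\;\le\;\sum_{i\in R}\log w_i\;\le\;\sum_{i\in R}\Big(\log(cn)+\frac{w_i}{cn}\Big)\;\le\; r\log(cn)+\frac Mc .
$$

Solving for $M$ gives the claim. □

With $c=4$, the bound is at most $\frac43 r\log(4n)+3.62K$. With $K=0$, $n\ge3$ and $c=\ln n$, it is $r(\log n+\log\ln n+O(1))$.

The leading term of this last bound is correct for the algorithm. Take the relevant specialists one after another. For each, present $\lceil\log(n-1)\rceil$ examples on which it is opposed by $n-1$ new specialists that all vote for the same wrong label. Its weight is below $n-1$ before each of these examples, so the algorithm makes $r\lceil\log(n-1)\rceil$ mistakes.

### 4.3. Pruning Weighted-Majority

Blum's pruning theorem concerns a different setting. There are $N$ fixed experts that predict on every example, and labeled examples are drawn independently from a fixed distribution. Let $p_i$ be the probability that expert $i$ is correct, let $opt$ be an expert maximizing $p_i$, and put $\Delta_i=p_{opt}-p_i$. Expert $i$ is *$\epsilon$-optimal* if $\Delta_i\le\epsilon$. To *prune with margin $b>0$* is to remove, after each example, every expert that has made at least $b$ more errors than the best surviving expert. The best survivor is never removed, so some expert always remains.

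Blum shows that for $\epsilon<1/2$, the margin $(4/\epsilon)\ln[16N/(\epsilon^4\delta)]$ keeps an $\epsilon$-optimal expert with probability at least $1-\delta$. He treats early and late times separately, with a sum over times in each range. A single straight-line bound covers both ranges. Such bounds are standard (see Howard et al., 2020), and Paulson (1964) already used them to eliminate candidates in sequential selection. They rest on two classical facts:

- (Hoeffding, 1963) If $X$ takes values in $[-1,1]$, then $\mathbf E\,e^{\lambda(X-\mathbf EX)}\le e^{\lambda^2/2}$ for every real $\lambda$.
- (Ville, 1939) A nonnegative supermartingale that starts at 1 ever reaches a level $a>0$ with probability at most $1/a$.

**THEOREM 3** *(Aggressive pruning) Let $\epsilon>0$ and $0<\delta<1$, and prune with any margin $b\ge(2/\epsilon)\ln(N/\delta)$. With probability at least $1-\delta$, an $\epsilon$-optimal expert remains at all times.*

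**Proof:** Let $D_i(t)$ be the number of errors of $opt$ minus the number of errors of expert $i$ on the first $t$ examples, counted whether or not either has been removed. Its increments are independent, lie in $[-1,1]$, and have mean $-\Delta_i$. By the first fact, $\exp\big(\epsilon(D_i(t)+\Delta_it)-\epsilon^2t/2\big)$ is a supermartingale. Apply the second fact with $a=e^{\epsilon b/2}\ge N/\delta$ and sum over the experts. With probability at least $1-\delta$,

$$
D_i(t)\;<\;b/2+(\epsilon/2-\Delta_i)\,t\qquad\text{for all } i \text{ and } t. \tag{2}
$$

Assume (2). If $opt$ is never removed, we are done. If it is removed at time $t$, then $D_j(t)\ge b$ for some $j$, so (2) forces $\epsilon t>b$. For every $i$ with $\Delta_i>\epsilon$, (2) now gives $D_i(t)<b/2-\epsilon t/2<0$. Each such expert has made more errors than $opt$, so it too is removed by time $t$. From then on every survivor is $\epsilon$-optimal. □

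## 5. Summary and conclusions

The total weight in Winnow-Specialist can grow without limit, but the specialists that never vote on a mistake play no part in the analysis. The others share a weight of at most $nM$, while $M$ mistakes force the relevant weights to grow exponentially in $M/r$. Comparing these two quantities proves Blum's theorem with a better constant, and it also gives the noise bound and the correct leading term. We have not determined whether the second-order term $r\log\ln n$ in Section 4.2 is necessary.

## Notes

1. Blum assigns the weight 1 when a specialist first predicts. This is the same algorithm, since an abstaining specialist neither affects the vote nor has its weight changed. In his calendar implementation a newly created specialist abstains on its first example, which in our setting is an abstention like any other.

## References

Blum, A. (1992). Learning boolean functions in an infinite attribute space. *Machine Learning*, 9:373–386.

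Blum, A. (1997). Empirical support for Winnow and Weighted-Majority algorithms: Results on a calendar scheduling domain. *Machine Learning*, 26:5–23.

Blum, A., Hellerstein, L., and Littlestone, N. (1991). Learning in the presence of finitely or infinitely many irrelevant attributes. In *Proceedings of the Fourth Annual Workshop on Computational Learning Theory*, pages 157–166.

Freund, Y., Schapire, R. E., Singer, Y., and Warmuth, M. K. (1997). Using and combining predictors that specialize. In *Proceedings of the 29th Annual ACM Symposium on Theory of Computing*, pages 334–343.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Howard, S. R., Ramdas, A., McAuliffe, J., and Sekhon, J. (2020). Time-uniform Chernoff bounds via nonnegative supermartingales. *Probability Surveys*, 17:257–317.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318.

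Mourtada, J. and Maillard, O.-A. (2017). Efficient tracking of a growing number of experts. In *Algorithmic Learning Theory*, PMLR 76. arXiv:1708.09811.

Paulson, E. (1964). A sequential procedure for selecting the population with the largest mean from $k$ normal populations. *Annals of Mathematical Statistics*, 35:174–180.

Ville, J. (1939). *Étude critique de la notion de collectif*. Gauthier-Villars, Paris.
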